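# A Coupling Proof of the Regret Bound for Minimum Delay Routing in Stochastic Queueing Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the theorem of Fu and Modiano that gradient sampling learns a minimum delay static routing policy with regret $O(T^{3/4}\ln^2T/\epsilon)$ when the delay function is convex and Lipschitz. We couple the algorithm to an ideal run whose observations are exact steady-state samples, and we analyze the ideal run by a reflection inequality and one telescoping sum. The network is studied only under fixed routing vectors. The proof keeps the original algorithm and parameters, and it covers FIFO networks with arbitrarily overlapping paths.**

## I. Introduction

Minimum delay routing asks how traffic should be split among paths so that the average delay is smallest. Classical methods descend along the gradient of the delay function [2], but in a stochastic queueing network this function is rarely known. Fu and Modiano [1] introduced *gradient sampling*, which estimates the gradient from two queue length readings per episode. Their main theorem bounds its regret by $O(T^{3/4}\ln^2T/\epsilon)$.

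Their proof, the only one we know of, imports four results:

- a piecewise linear Lyapunov function that serves all routing vectors at once [3];
- a geometric ergodicity theorem for countable Markov chains [4];
- a drift lemma that controls the queues while the routing vector changes [5];
- an identity for the gradient of a smoothed objective, derived from Stokes' theorem [6].

It then carries the errors from transience and smoothing through the analysis of gradient descent. Related work also relies on transient error bounds, for a single queue [7], or on a common Lyapunov function, for scheduling [8].

In this paper, we prove the theorem without these four results. The main observation is that, with probability $1-O(1/T)$, *every* reading can be coupled to an exact steady-state sample. A steady-state sample is small with high probability, so it is also a good starting state for the next phase. This removes both the bias analysis and the analysis of queues under changing routing vectors. Moreover, a phase consists of order $\ln T$ blocks of length of order $\ln T$, so it suffices that one block mixes with error $o(1)$, at no particular rate. Finally, pairing each perturbation with its mirror image replaces smoothing by convexity along a line.

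The only queueing fact we need is that the FIFO fluid model drains. This is a theorem of Bramson [9], which [1] already invokes to define the delay function. We include a short proof, using Bramson's entropy function and the FIFO equations in the form of [10]. Fluid limits are due to Rybko and Stolyar [11] and Dai [12]. The coupling devices [13] and the telescoping sum [14] are standard, and the view of the mean estimator as an approximate subgradient appears in [15]. Beyond calculus and elementary coupling, we use only the Arzelà–Ascoli and Dini theorems and the inequalities of Jensen, Hoeffding and Pinsker.

Sections II and III recall the model and the algorithm. Section IV contains the proof, and Section V concludes.

## II. Model and Problem Formulation

### A. Network Model

We use the model of [1]. There are $K\ge2$ paths $\mathcal P_1,\dots,\mathcal P_K$ from a source to a destination, and $\mathcal E$ is the set of links they use. In slot $t$, the source receives $a(t)$ packets and link $e$ can serve $c_e(t)$ packets. These variables are i.i.d. over slots, lie in $\{0,\dots,C_0\}$, and have means $\lambda>0$ and $\mu_e$. Under a routing vector $\boldsymbol r$, new packets take path $k$ with probability $r_k$, either individually or as a batch.

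Each link serves its queue in FIFO order, with a fixed rule for ties. A served packet joins its next link within one slot. With $a_e(t)$ denoting the arrivals to link $e$,
$$Q_e(t+1)=[Q_e(t)+a_e(t)-c_e(t)]^+.$$

The state $X_t$ lists, in order, the path labels of the packets in each queue and in transit. We write $|x|$ for the total queue length in state $x$. Each set $\{x:|x|\le n\}$ is finite, and one slot changes $|x|$ by at most a constant. For fixed $\boldsymbol r$, the state is a Markov chain. Its $t$-step law $P_{\boldsymbol r}^t(x,\cdot)$ is a polynomial in $\boldsymbol r$, supported on a finite set that does not depend on $\boldsymbol r$.

### B. Problem Formulation

Let $\lambda_k=\lambda r_k$, and let $\rho_e=\sum_{k:e\in\mathcal P_k}\lambda_k$ be the load on link $e$. As in the formulation of [1, Sec. II-B], when $\rho_e<\mu_e$ for all $e$, the chain converges in law from every state to a stationary distribution $\pi_{\boldsymbol r}$. No rate of convergence or uniformity in $\boldsymbol r$ is assumed. The *delay function* is
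$$D(\boldsymbol r)=\mathbb E_{\pi_{\boldsymbol r}}|X|,$$
and $\boldsymbol r^*$ is a minimizer of $D$ over these routing vectors. If $\boldsymbol r(t)$ is the vector used in slot $t$, the *regret* is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\mathbb E[D(\boldsymbol r(t))-D(\boldsymbol r^*)].$$

The routing vectors with $\rho_e\le\mu_e$ for all $e$ form a polytope in the hyperplane $\sum_kr_k=1$. Let $\Lambda_\epsilon$ be the compact convex set of its points at distance at least $\epsilon$ from its boundary in that hyperplane.

We fix $\epsilon>0$ with $\boldsymbol r^*\in\Lambda_\epsilon$ and put $\mathcal R=\Lambda_{\epsilon/2}$. The affine functions $\lambda_k$ and $\mu_e-\rho_e$ are nonnegative on the polytope and positive at $\boldsymbol r^*$, so they are positive throughout its interior. Hence, for some $\gamma>0$,
$$\lambda_k\ge\gamma,\qquad \mu_e-\rho_e\ge\gamma\qquad\text{for all }\boldsymbol r\in\mathcal R.\tag{1}$$

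## III. The Gradient Sampling Algorithm

Let $\mathcal B_K$ be the unit sphere of the $(K-1)$-dimensional space $\{\boldsymbol u:\sum_ku_k=0\}$. The algorithm of [1] starts from a vector $\boldsymbol r_1\in\Lambda_\epsilon$ and a fixed network state.

**Algorithm 1.** In episode $i=1,2,\dots$:

1. Draw $\boldsymbol u_i$ uniformly from $\mathcal B_K$.
2. Route by $\boldsymbol r_i+\delta\boldsymbol u_i$ for a *phase* of $\tau$ slots, and read the total queue length $Y_i^+$ in the last slot.
3. Do the same with $\boldsymbol r_i-\delta\boldsymbol u_i$ to obtain $Y_i^-$.
4. With $\Pi$ denoting Euclidean projection, set
$$\boldsymbol g_i=\frac{K(Y_i^+-Y_i^-)}{2\delta}\,\boldsymbol u_i,\qquad \boldsymbol r_{i+1}=\Pi_{\Lambda_\epsilon}[\boldsymbol r_i-\eta\boldsymbol g_i].$$

The reading may be taken at the start or at the end of the last slot. The parameters are those of [1, Theorem 1]:
$$\delta=T^{-1/4},\qquad\eta=\epsilon T^{-3/4},\qquad\tau=\lceil\ln^2T/\epsilon\rceil.\tag{2}$$
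We take $T$ large enough that $\delta\le\epsilon/2$. Every vector used then lies in $\mathcal R$.

## IV. Theoretical Analysis

As in [1], constants are quantities that do not depend on $T$. The positive constants $c,C$ may change from line to line. They may depend on the network and on $\epsilon$, but not on $\boldsymbol r\in\mathcal R$.

### A. Condition on the Delay Function

We need the hypothesis of [1] only on $\mathcal R$.

**Condition 1:** $D$ is convex and $L$-Lipschitz on $\mathcal R$.

The first lemma turns this condition into a descent inequality. Such inequalities are usually derived by smoothing [6].

**Lemma 1.** *Under Condition 1, for $\boldsymbol r\in\Lambda_\epsilon$ and $\boldsymbol u$ uniform on $\mathcal B_K$,*
$$\frac{K-1}{\delta}\,\mathbb E\big[D(\boldsymbol r+\delta\boldsymbol u)\,\boldsymbol u\cdot(\boldsymbol r-\boldsymbol r^*)\big]\ge D(\boldsymbol r)-D(\boldsymbol r^*)-2L\delta.$$

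*Proof.* Denote the right side by $\beta$. We may assume that $\boldsymbol w=\boldsymbol r-\boldsymbol r^*$ is nonzero. Put $\theta=2\boldsymbol u\cdot\boldsymbol w/\|\boldsymbol w\|^2$, and let $\boldsymbol u'=\boldsymbol u-\theta\boldsymbol w$ be the mirror image of $\boldsymbol u$ in $\boldsymbol w^\perp$.

If $\theta\ge0$, the points $\boldsymbol r^*+\delta\boldsymbol u'$, $\boldsymbol r+\delta\boldsymbol u'$, $\boldsymbol r+\delta\boldsymbol u$ lie on a line in this order, with steps $\boldsymbol w$ and $\delta\theta\boldsymbol w$. Convexity and the Lipschitz bound give
$$D(\boldsymbol r+\delta\boldsymbol u)-D(\boldsymbol r+\delta\boldsymbol u')\ge\delta\theta\,[D(\boldsymbol r+\delta\boldsymbol u')-D(\boldsymbol r^*+\delta\boldsymbol u')]\ge\delta\theta\beta.$$
Multiplying by $\boldsymbol u\cdot\boldsymbol w=-\boldsymbol u'\cdot\boldsymbol w\ge0$, we obtain
$$D(\boldsymbol r+\delta\boldsymbol u)\,\boldsymbol u\cdot\boldsymbol w+D(\boldsymbol r+\delta\boldsymbol u')\,\boldsymbol u'\cdot\boldsymbol w\ge2\delta\beta\,\frac{(\boldsymbol u\cdot\boldsymbol w)^2}{\|\boldsymbol w\|^2}.$$
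This inequality is symmetric in $\boldsymbol u$ and $\boldsymbol u'$, so it also holds when $\theta<0$. Now take expectations, noting that $\boldsymbol u'$ is uniform and $\mathbb E(\boldsymbol u\cdot\boldsymbol w)^2=\|\boldsymbol w\|^2/(K-1)$. □

### B. Preliminaries

This subsection shows that a phase ends in an almost exact steady-state sample. The routing vector does not change over time here, and Condition 1 is not used.

A *fluid solution* for $\boldsymbol r$ consists of nonnegative, nondecreasing Lipschitz functions $A_{ek},S_{ek},F_{ek}$, for $e\in\mathcal P_k$. Here $A_{ek}(t)$ is the amount of path-$k$ traffic that has joined link $e$ by time $t$, including the initial contents, and $S_{ek}(t)$ is the amount served. The value $F_{ek}(v)$ is the amount of path-$k$ traffic among the first $v$ units to join $e$.

Write $A_e=\sum_kA_{ek}$, $S_e=\sum_kS_{ek}$, $q_e=A_e-S_e$ and $q=\sum_eq_e$. We require the following, where statements about derivatives hold almost everywhere.

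- **(F1)** $\dot A_{ek}=\lambda_k$ if $e$ is the first link of $\mathcal P_k$, and $\dot A_{ek}=\dot S_{e'k}$ if $e'$ immediately precedes $e$ on $\mathcal P_k$.
- **(F2)** $q_e\ge0$ and $\dot S_e\le C_0$, with $\dot S_e=\mu_e$ when $q_e>0$.
- **(F3)** $A_{ek}=F_{ek}\circ A_e$, $S_{ek}=F_{ek}\circ S_e$, and $\sum_kF_{ek}(v)=v$.

The next lemma is the case of Bramson's theorem [9] that we need.

**Lemma 2.** *There is a positive integer $b$ such that every fluid solution on $[0,b]$ with $\boldsymbol r\in\mathcal R$ and $q(0)\le2$ has $q(b)=0$.*

*Proof.* Choose Borel versions $f_{ek}$ of $F_{ek}'$ that form a probability vector in $k$ at every point. Terms of the form $0\ln(\cdot)$ are read as zero. Define
$$h_e=\sum_kf_{ek}\ln\frac{\mu_ef_{ek}}{\lambda_k},\qquad H(t)=\sum_e\int_{S_e(t)}^{A_e(t)}h_e(v)\,dv.$$
Jensen's inequality gives $h_e\ge\ln(\mu_e/\rho_e)$, and clearly $h_e\le\max_k\ln(\mu_e/\lambda_k)$. Thus $cq\le H\le Cq$ by (1).

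By (F3) and change of variables, $\dot A_{ek}=f_{ek}(A_e)\dot A_e$. Therefore
$$h_e(A_e)\dot A_e=\sum_k\dot A_{ek}\ln\frac{\dot A_{ek}}{\lambda_k}-\dot A_e\ln\frac{\dot A_e}{\mu_e},$$
and the same identity holds with $S$ in place of $A$. We subtract the two identities and sum over $e$. By (F1), the terms indexed by $k$ telescope along each path. For the remaining terms, almost everywhere either $\dot S_e=\mu_e$, or $q_e=0$ and $\dot A_e=\dot S_e$. Writing $o_k$ for the rate at which traffic leaves the end of path $k$, we get
$$-\dot H=\sum_ko_k\ln\frac{o_k}{\lambda_k}+\sum_e\dot A_e\ln\frac{\dot A_e}{\dot S_e}.$$

Pinsker's inequality states that $\sum_jp_j\ln(p_j/p'_j)\ge\|p-p'\|_1^2/(2\sigma)$ for nonnegative vectors $p,p'$ with common sum $\sigma$. By (F1),
$$\sum_ko_k+\sum_e\dot A_e=\sum_k\lambda_k+\sum_e\dot S_e\le\lambda+C_0|\mathcal E|.$$
Hence $\dot H\le-cz^2$, where $z=\sum_e|\dot q_e|$.

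We add a cross term to make the decrease strict. Let $U_e\in[0,q]$ be the traffic in the network that link $e$ has yet to serve. That is, $U_e$ is the sum of $A_{e'k}-S_{e'k}$ over paths $k$ through $e$ and their links $e'$ up to and including $e$. By (F1), $\dot U_e=\rho_e-\dot S_e$, which is at most $-\gamma$ when $q_e>0$. For a large enough constant $\kappa$, the function $V=\sum_eU_eq_e+\kappa H^2$ therefore satisfies
$$\dot V\le q\,(-\gamma+z-c\kappa z^2)\le-\gamma q/2.$$
Since $cq^2\le V\le Cq^2$, we have $\dot V\le-c\sqrt V$. So $V$ reaches zero by time $Cq(0)$ and stays there. □

Lemma 2 covers every solution of (F1)–(F3), which allows us to deduce an exponential estimate. Stability of the almost sure fluid limits alone would not suffice [16].

**Lemma 3.** *For all $\boldsymbol r\in\mathcal R$, integers $n\ge1$ and states with $|x|\le2n$,*
$$\mathbb P_x(|X_{bn}|>n)\le Ce^{-cn}.$$

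*Proof.* Call a sample path *$j$-regular* if, up to time $bn$, the cumulative arrivals to each path and the cumulative offered service at each link stay within $n/j$ of their means. We claim that there is a $j$ such that, for all $n\ge j$ and $\boldsymbol r\in\mathcal R$, every $j$-regular sample path with $|X_0|\le2n$ has $|X_{bn}|\le n$.

Suppose not, and choose a counterexample for each $j$, with $n_j\ge j$. Form its packet counts $A_{ek},S_{ek},F_{ek}$, extending $F_{ek}$ by appending arbitrary labels. Interpolate linearly, and rescale each function $Z$ to $Z(n_j\,\cdot)/n_j$. The rescaled functions are uniformly Lipschitz and bounded at zero. By Arzelà–Ascoli, along a subsequence they converge locally uniformly, and the routing vectors converge in $\mathcal R$.

The limit satisfies (F1), by regularity and because the number of packets in transit is bounded. If $q_e>0$ on a closed interval, then for large $j$ link $e$ uses all of its offered service there, so regularity gives (F2). FIFO gives (F3) at integer arguments before rescaling, and hence in the limit. The limit is thus a fluid solution with $q(0)\le2$ and $q(b)\ge1$. This contradicts Lemma 2 and proves the claim.

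Fix such a $j$. By Hoeffding's inequality and a union bound, regularity fails with probability at most
$$2(K+|\mathcal E|)\,bn\,\exp\!\big(-2n/(j^2bC_0^2)\big)\le Ce^{-cn}.$$
Enlarging $C$ covers $n<j$. □

**Proposition 1.** *The constant $M=\sup_{\boldsymbol r\in\mathcal R}\mathbb E_{\pi_{\boldsymbol r}}|X|^2$ is finite. Moreover, there is $m=m(T)\to\infty$ such that, for large $T$ and all $\boldsymbol r\in\mathcal R$, $|x|\le m$ and $t\ge\tau-1$,*
$$\pi_{\boldsymbol r}(|X|>m/2)\le T^{-2},\qquad\|P^t_{\boldsymbol r}(x,\cdot)-\pi_{\boldsymbol r}\|_{TV}\le T^{-2}.$$

*Proof.* Let $n\le m$ be powers of two, and let $|x|\le m$. Applying Lemma 3 successively at the scales $m/2,m/4,\dots,n$ gives
$$\mathbb P_x(|X_{b(m-n)}|>n)\le\phi(n):=Ce^{-cn},\tag{3}$$
where $c$ is as in Lemma 3 and $C$ has been enlarged. Letting $m\to\infty$ with $x$ fixed yields $\pi_{\boldsymbol r}(|X|>n)\le\phi(n)$. In particular, $M<\infty$.

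Define
$$d_m(t)=\max_{\boldsymbol r\in\mathcal R,\ |x|,|y|\le m}\|P_{\boldsymbol r}^t(x,\cdot)-P_{\boldsymbol r}^t(y,\cdot)\|_{TV}.$$
For each pair $x,y$, this distance is continuous in $\boldsymbol r$ and decreases to zero in $t$. By Dini's theorem, the convergence is uniform on $\mathcal R$. Hence $d_n(t)\to0$ for every fixed $n$.

Let $\alpha_m=d_m(2bm)$. By (3) and the Markov property, $\alpha_m\le2\phi(n)+d_n(bm)$. Letting $m\to\infty$ and then $n\to\infty$ shows that $\alpha_m\to0$.

Two copies started from states of size at most $m$ can be coupled to differ at time $2bm$ with probability at most $\alpha_m$. By two applications of Lemma 3 with $n=m$, each copy then has size greater than $m$ with probability at most $2\phi(m)$. Hence
$$d_m(2bm+t)\le\alpha_md_m(t)+4\phi(m).$$
Once $\alpha_m\le1/2$, we iterate this bound and average the second starting state over $\pi_{\boldsymbol r}$ to get
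$$\|P_{\boldsymbol r}^t(x,\cdot)-\pi_{\boldsymbol r}\|_{TV}\le d_m(t)+\phi(m)\le\alpha_m^{\lfloor t/(2bm)\rfloor}+9\phi(m).\tag{4}$$

Take the least power of two $m\ge2$ with $\phi(m/2)\le T^{-3}$, so that $m=\Theta(\ln T)$. For $t\ge\tau-1$, the exponent in (4) is at least $c\ln T$, while the base tends to zero. Thus (4) is at most $10T^{-3}\le T^{-2}$ for large $T$. □

### C. Convergence of Gradient Sampling

We now obtain Theorem 1 of [1], with its leading term made explicit.

**Theorem 1.** *Suppose that Condition 1 holds and $\boldsymbol r^*\in\Lambda_\epsilon$. Then Algorithm 1 with parameters (2) satisfies*
$$\mathrm{Reg}(T)\le\frac{\tau}{\eta}\|\boldsymbol r_1-\boldsymbol r^*\|^2+O(T^{3/4})=O\!\left(\frac{T^{3/4}\ln^2T}{\epsilon}\right).$$

By convexity, the expected value of $D$ at the time-averaged routing vector therefore tends to $D(\boldsymbol r^*)$. The asymptotics are in $T$ with $\epsilon$ fixed, and the remark after the proof shows that they must be read this way.

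#### 1) Proof of Theorem 1

Define the *ideal run* to be Algorithm 1 with one change. At each reading, the network state is replaced by a fresh sample from the stationary distribution of the routing vector in use.

We couple the real and ideal runs phase by phase, using the same directions $\boldsymbol u_i$. Suppose that they have read the same states so far, each of size at most $m/2$. They then use the same vector in the next phase. That phase begins at most one slot after the last reading, so for large $T$ we can start it from a common state of size at most $m$. The same is true of the first phase. By Proposition 1, we can make the next states read equal, and of size at most $m/2$, except with probability $2T^{-2}$.

There are at most $T$ phases, so the two runs use identical routing vectors with probability at least $1-2/T$. On every sample path the regret lies in $[0,\sqrt2LT]$. The two expected regrets therefore differ by at most $3L$, and it suffices to analyze the ideal run.

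In that run, given $\boldsymbol r_i$ and $\boldsymbol u_i$, the readings $Y_i^\pm$ are nonnegative, with means $D(\boldsymbol r_i\pm\delta\boldsymbol u_i)$ and second moments at most $M$. Since $-\boldsymbol u_i$ is also uniform,
$$\mathbb E[\boldsymbol g_i\mid\boldsymbol r_i]=\frac K\delta\,\mathbb E[D(\boldsymbol r_i+\delta\boldsymbol u_i)\boldsymbol u_i\mid\boldsymbol r_i],\qquad\mathbb E\|\boldsymbol g_i\|^2\le\frac{K^2M}{2\delta^2}.$$
Put $\Delta_i=D(\boldsymbol r_i)-D(\boldsymbol r^*)\ge0$. Lemma 1 gives
$$\mathbb E[\boldsymbol g_i\cdot(\boldsymbol r_i-\boldsymbol r^*)\mid\boldsymbol r_i]\ge\frac K{K-1}(\Delta_i-2L\delta)\ge\Delta_i-4L\delta.$$
Projection onto $\Lambda_\epsilon$ does not increase the distance to $\boldsymbol r^*$, so
$$\mathbb E\|\boldsymbol r_{i+1}-\boldsymbol r^*\|^2\le\mathbb E\|\boldsymbol r_i-\boldsymbol r^*\|^2-2\eta(\mathbb E\Delta_i-4L\delta)+\frac{\eta^2K^2M}{2\delta^2}.\tag{5}$$

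Episode $i$ contributes at most $2\tau(\Delta_i+L\delta)$ to the regret. Summing (5) over the $N=\lceil T/(2\tau)\rceil$ episodes and adding the coupling error, we obtain
$$\mathrm{Reg}(T)\le\frac\tau\eta\|\boldsymbol r_1-\boldsymbol r^*\|^2+2\tau N\left(5L\delta+\frac{\eta K^2M}{4\delta^2}\right)+3L.$$
For large $T$ we have $2\tau N\le2T$. By (2), the middle term is then at most $(10L+\epsilon K^2M/2)\,T^{3/4}$, which proves the theorem. □

**Remark (dependence on $\epsilon$):** Since $\tau/\eta\sim T^{3/4}\ln^2T/\epsilon^2$, the constant hidden in the final bound contains a factor $1/\epsilon$. The same factor arises in [1] from the first term of its inequality (27). No proof can remove it, as we now show.

In the ideal run, the Lipschitz condition gives $\|\mathbb E[\boldsymbol g_i\mid\boldsymbol r_i]\|\le KL$. Expanding the square as in (5), but around $\boldsymbol r_1$, yields for large $T$
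$$\mathbb E\|\boldsymbol r_i-\boldsymbol r_1\|^2\le i\left(2\sqrt2\,\eta KL+\frac{\eta^2K^2M}{2\delta^2}\right)\le3\eta KL\,i.$$
Hence $\mathbb E\Delta_i\ge\Delta_1/2$ for all $i\le\Delta_1^2/(12\eta KL^3)$. By convexity, each of these episodes has expected regret at least $\tau\Delta_1$. Therefore
$$\mathrm{Reg}(T)\ge\left(\frac{\Delta_1^3}{12KL^3}-o(1)\right)\frac{T^{3/4}\ln^2T}{\epsilon^2}.$$
For example, take two parallel links with Bernoulli$(1/2)$ services and Bernoulli$(1/4)$ arrivals, all independent. Each queue is a birth–death chain, and $D(\boldsymbol r)=\sum_kr_k/(4-2r_k)$ is convex and Lipschitz on the whole simplex. With $\boldsymbol r_1=(1/4,3/4)$, both $L$ and $\Delta_1>0$ stay fixed while $\epsilon$ can be arbitrarily small.

## V. Conclusion

We proved the regret bound of Fu and Modiano by coupling gradient sampling to a run with exact steady-state observations. The coupling rests on a single estimate: under a fixed routing vector, a large backlog halves in linear time, except with exponentially small probability. What remains is stochastic gradient descent, whose descent inequality follows from a reflection. The argument also shows that, for these parameters, the order $T^{3/4}\ln^2T$ is exact whenever the initial routing vector is not optimal.

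## References

[1] X. Fu and E. Modiano, "A learning approach to minimum delay routing in stochastic queueing networks," in *IEEE INFOCOM*, 2023.

[2] R. Gallager, "A minimum delay routing algorithm using distributed computation," *IEEE Transactions on Communications*, Vol. 25, No. 1, pp. 73–85, 1977.

[3] D. Down and S. P. Meyn, "Piecewise linear test functions for stability and instability of queueing networks," *Queueing Systems*, Vol. 27, pp. 205–226, 1997.

[4] G. Fayolle, V. Malyshev, and M. Menshikov, *Topics in the Constructive Theory of Countable Markov Chains*, Cambridge University Press, 1995.

[5] H. Yu, M. Neely, and X. Wei, "Online convex optimization with stochastic constraints," in *Advances in Neural Information Processing Systems*, 2017.

[6] A. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: gradient descent without a gradient," arXiv:cs/0408007, 2004.

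[7] X. Chen, G. Hong, and Y. Liu, "Online learning and optimization for queues with unknown demand curve and service distribution," arXiv:2303.03399, 2023.

[8] D. Wang, Q. Zhang, and L. Ying, "Zeroth-order policy optimization for scheduling in queueing networks," arXiv:2611.01186, 2026.

[9] M. Bramson, "Convergence to equilibria for fluid models of FIFO queueing networks," *Queueing Systems*, Vol. 22, pp. 5–45, 1996.

[10] M. Bramson, B. D'Auria, and N. Walton, "Proportional switching in FIFO networks," arXiv:1412.4390, 2014.

[11] A. Rybko and A. Stolyar, "Ergodicity of stochastic processes describing the operation of open queueing networks," *Problems of Information Transmission*, Vol. 28, pp. 199–220, 1992.

[12] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models," *Annals of Applied Probability*, Vol. 5, pp. 49–77, 1995.

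[13] D. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., American Mathematical Society, 2017.

[14] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *International Conference on Machine Learning*, 2003.

[15] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Foundations of Computational Mathematics*, Vol. 17, pp. 527–566, 2017.

[16] D. Gamarnik and S. Meyn, "On exponential ergodicity of multiclass queueing networks," arXiv:math/0612544, 2006.
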